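# Gain estimation versus identification of multivariable systems under coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many experiments are needed to estimate the gain of an unknown linear system, and whether fewer suffice than for identifying it. The system has $d$ inputs and $d$ outputs and is observed on a grid of $K$ frequencies. Inputs have at most unit energy, the adjoint is not available, and the output noise is Gaussian with unknown spectrum. Up to logarithmic factors in $d$ and $K$, and an additive term $dK$ in the upper bounds, accuracy $\varepsilon$ on the grid costs $d^2/\varepsilon^2$ times the sum over frequencies of an average of the noise eigenvalues. The average is the arithmetic mean for adaptive gain estimation, the root mean square for non-adaptive gain estimation, and the maximum for identification. The three coincide for spatially white noise. With one dominant disturbance the costs grow as $d$, $d^{3/2}$ and $d^2$. The adaptive algorithm eliminates the outputs from the quietest to the loudest while sketching the input space. The non-adaptive estimator is the rightmost eigenvalue of a matrix built from two independent measurements.

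## 1 INTRODUCTION

A robust controller is designed from a model together with a bound on the distance between that model and the plant. This bound is usually the $\ell_2$-gain, or $\mathcal H_\infty$-norm, of the modelling error, and it has to be obtained from noisy experiments. One can either identify the modelling error and compute the gain of the result, or design experiments aimed at the gain alone.

Müller and Rojas [1] took the second route for scalar systems under unknown coloured noise, treating a grid of frequencies as the arms of a bandit. Following [2], they left open whether this route has an information-theoretic advantage over the first.

We answer this question for the square multivariable version of their model. The answer depends on how the noise is distributed over output directions. Let $\lambda_{k,1},\dots,\lambda_{k,d}$ be the eigenvalues of the noise spectrum at the $k$-th of $K$ frequencies. Up to logarithmic factors in $d$ and $K$, and an additive $dK$ in the upper bounds, the worst-case number of experiments for accuracy $\varepsilon$ is as follows.

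| Task | Number of experiments |
|---|---|
| Gain estimation, adaptive inputs | $\frac{d^2}{\varepsilon^2}\sum_k \frac1d\sum_i\lambda_{k,i}$ |
| Gain estimation, non-adaptive inputs | $\frac{d^2}{\varepsilon^2}\sum_k \big(\frac1d\sum_i\lambda_{k,i}^2\big)^{1/2}$ |
| Identification, either kind of input | $\frac{d^2}{\varepsilon^2}\sum_k \max_i\lambda_{k,i}$ |

When a few disturbances dominate, gain estimation is therefore cheaper than identification by a factor of nearly $d$, and the full saving requires sequential experiment design.

**Our contributions:** In the model of Section 2, we provide:

1. lower bounds for the three tasks, valid for every positive definite noise spectrum and for randomized agents that know it;
2. an adaptive algorithm attaining the first rate, with no assumption on the rank, norm or singular value gaps of the frequency response;
3. a non-adaptive estimator attaining the second rate, which is tight up to an absolute constant for one frequency and small $\varepsilon$;
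4. a class of noise spectra for which estimating the gain is polynomially cheaper than finding an input that nearly attains it.

Section 2 states the problem and Section 3 collects concentration inequalities. Section 4 proves the lower bounds. Sections 5 and 6 analyze the two estimators at a single frequency. Section 7 derives the main result, Theorem 3, and gives an example. Section 8 concludes.

### 1.1 Related work

Data-driven gain estimators have been built on power iterations [3, 4], including a multivariable version [5], and on bandit algorithms [1, 6]. Both families search for the most amplified input. Tu, Boczar and Recht [7] studied scalar filters of length $r$ in white noise. They showed that passive gain estimation is no cheaper than identification and that active estimation saves at most a factor $\log r$, and they left the multivariable case open.

For one output and one frequency, our problem is that of estimating the Euclidean norm of the parameter of a linear bandit. Maiti, Xu and Jamieson [8] showed that $O(d/\varepsilon^2)$ samples suffice, whereas finding a good action takes order $d^2/\varepsilon^2$. Their idea of repeating a few random directions underlies our sketching step. Meisami [9] showed that deterministic fixed designs need order $d^{3/2}/\varepsilon^2$ samples there, while randomized ones lose only a factor $\log d$ against adaptive ones. In our problem the $d$ outputs interact through the operator norm, and the polynomial advantage of adaptivity survives randomization. Noiseless norm estimation without an adjoint is studied in [10, 11].

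The use of a non-Hermitian matrix formed from two noisy copies is due to Chen, Cheng and Fan [12]. Bao et al. [13] showed that it tolerates large spikes in the noise covariance. These works concern low-rank signals, whereas our risk bound holds for every matrix. Its proof combines a second-moment bound for the characteristic polynomial, in the spirit of [14], with Vesentini's theorem [15]. Gaussian sketches [16] and spiked covariance alternatives [17] are standard tools.

## 2 MODEL SETUP AND PROBLEM STATEMENT

Consider $y=Gu+Hw$, where $G$ and $H$ are unknown stable $d\times d$ linear time-invariant systems and $w$ is white Gaussian noise of unit covariance. For $\omega_k=2\pi k/(2K+1)$, $k=1,\dots,K$, write $G_k=G(\mathrm e^{j\omega_k})$ and $\Phi_k=H(\mathrm e^{j\omega_k})H(\mathrm e^{j\omega_k})^*$. We assume $\Phi_k\succ0$.

In experiment $t$ the agent chooses $U_1^t,\dots,U_K^t\in\mathbb C^d$ with $\sum_k\|U_k^t\|^2\le1$, and observes

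$$Y_k^t=G_kU_k^t+E_k^t,\qquad E_k^t\sim\mathcal{CN}(0,\Phi_k),\qquad k=1,\dots,K. \tag{1}$$

The noise vectors are circularly symmetric and independent over $k$ and $t$. As in [1], we take this frequency-domain description as the model, so transients and leakage are neglected. The matrices $G_k$ are arbitrary, since every such tuple is the response of a real filter of length $2K+1$. The gain is $\beta=\max_k\|G_k\|$, where $\|\cdot\|$ is the spectral norm.

An *adaptive* agent chooses each input from the past data and its own randomness. A *non-adaptive* agent may first perform experiments with zero input, and must then fix all remaining inputs, possibly at random.

**Definition 1** *An agent solves a task with $T$ experiments if, for every $(G_k)$, with probability at least $9/10$ it stops within $T$ experiments and answers correctly. For given $(\Phi_k)$ and $\varepsilon>0$, the least such $T$ is denoted by*

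- *$T_{\rm ad}$ (adaptive agents) or $T_{\rm na}$ (non-adaptive agents), for returning $\hat\beta$ with $|\hat\beta-\beta|\le\varepsilon$;*
- *$T_{\rm id}$ (adaptive agents), for returning $(\hat G_k)$ with $\max_k\|\hat G_k-G_k\|\le\varepsilon$;*
- *$T_{\rm in}$ (adaptive agents), for returning $k$ and a unit vector $u$ with $\|G_ku\|\ge\beta-\varepsilon$.*

The results are expressed through

$$M_1=\sum_k\frac{\operatorname{tr}\Phi_k}{d},\qquad M_2=\sum_k\Big(\frac{\operatorname{tr}\Phi_k^2}{d}\Big)^{1/2},\qquad M_\infty=\sum_k\|\Phi_k\|. \tag{2}$$

We set $L=\lceil\log_2(d+1)\rceil$. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. A *standard* matrix has independent $\mathcal{CN}(0,1)$ entries. For a matrix $D$ and a scalar $s$, we write $D+s$ for $D+sI$.

**Remark 1** *All our results concern the gain on the grid. If $G$ is a real FIR filter of degree $r$, Bernstein's inequality for the second derivative of a trigonometric polynomial gives $\big(1-\frac{\pi^2r^2}{2(2K+1)^2}\big)\|G\|_\infty\le\beta\le\|G\|_\infty$.*

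## 3 CONCENTRATION INEQUALITIES

**Lemma 1** *For $x\ge0$, each of the following holds with probability at least $1-\mathrm e^{-x}$.*

*(a) If $e_i\sim\mathcal{CN}(0,\Psi_i)$ are independent vectors in $\mathbb C^q$ with $\Psi_i\preceq w_iI$, then*
$$\Big\|\sum_i(e_ie_i^*-\Psi_i)\Big\|\le C\big(\|w\|_2\sqrt{q+x}+\|w\|_\infty(q+x)\big).$$

*(b) A standard $q\times n$ matrix $Z$ satisfies $\|Z\|^2\le C(q+n+x)$.*

*(c) Let $X$ be fixed with at most $q$ rows, and let $Z$ be standard with $r$ columns. If $0<\eta\le1$ and $r\ge C(q+x)/\eta^2$, then*
$$(1-\eta)XX^*\preceq r^{-1}XZZ^*X^*\preceq(1+\eta)XX^*.$$

Proof: For a unit vector $y$, the variables $|y^*e_i|^2$ are independent and exponential, with means at most $w_i$. Bernstein's inequality [18, Section 2.8] and a union bound over a $1/4$-net of size $9^{2q}$ give (a). Part (b) follows by taking $\Psi_i=I$. For (c), let $V$ be an isometry onto the range of $X^*$, and apply (a) to the columns of the standard matrix $V^*Z$. ∎

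## 4 LOWER BOUNDS

In this section the agent knows the noise spectrum. By truncating and padding, we may assume that it performs exactly $T$ experiments. At a single frequency we write $y=Au+e$ with $e\sim\mathcal{CN}(0,\Phi)$, and rotate the outputs so that $\Phi=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$.

**Definition 2** *Priors $\pi_0,\pi_1$ on $A$ form a* hard pair *with threshold $\gamma$ and budget $B$, for a class of agents, if:*

- *$\pi_0(\|A\|\le\gamma)\ge0.99$ and $\pi_1(\|A\|\ge\gamma+3\varepsilon)\ge0.99$;*
- *for every agent in the class whose energy $\sum_t\|u_t\|^2$ never exceeds $B$, the two laws of the transcript are within total variation distance $1/2$.*

**Lemma 2** *Fix the adaptive or the non-adaptive class. If each $\Phi_k$ has a hard pair with budget $B_k$ and a common threshold $\gamma$, then gain estimation requires $T\ge\sum_kB_k/10$.*

Proof: Suppose that $T$ is smaller. Draw the $G_k$ independently from their priors $\pi_0$, conditioned on $\|G_k\|\le\gamma$. Some frequency $k$ receives expected energy below $B_k/10$, so its energy exceeds $B_k$ with probability at most $0.1$.

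Build a single-frequency agent that runs the given one and simulates the other frequencies. It stops and answers 1 if the next experiment would exceed the budget $B_k$. Otherwise it answers 1 exactly when $\hat\beta>\gamma+\varepsilon$. This agent belongs to the same class. It answers 1 with probability at most $0.01+0.1+0.1$ under $\pi_0$, and at least $0.89$ under $\pi_1$. This contradicts Definition 2. ∎

Let $A$ be either zero, or have the single nonzero entry $A_{11}=3\varepsilon$. The Kullback–Leibler (KL) divergence between the transcripts is at most $9\varepsilon^2B/\lambda_1$. By Pinsker's inequality, this is a hard pair with threshold $0$ and budget $\lambda_1/(18\varepsilon^2)$. It proves the next two lemmas when $d$ is below any absolute constant $d_0$, so their proofs assume $d\ge d_0$.

**Lemma 3** *For adaptive agents there is a hard pair with budget $c\,d\operatorname{tr}\Phi/(L\varepsilon^2)$ and a threshold that does not depend on $\Phi$.*

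Proof: *The priors.* Let $\vartheta=1/60$, let $c_0$ be a small constant, and let $q\le c_0d$ maximize $q\lambda_q$. Since $\sum_{i\le d}1/i\le L$,
$$q\lambda_qL\ge\sum_{i\le c_0d}\lambda_i\ge\frac{c_0}2\operatorname{tr}\Phi .$$
Define $\tau$ by $\lambda_q\tau d=(30\varepsilon/\vartheta)^2$, and set $B=q/\tau$. This budget has the required size.

Only the first $q$ rows of $A$ are nonzero. Let $Z$ be a standard $q\times d$ matrix, and let $v$ be independent and uniform on the unit sphere of $\mathbb C^q$. These rows equal
$$\sqrt{\lambda_q\tau}\,Z\ \text{ under }\pi_0,\qquad\sqrt{\lambda_q\tau}\,(I+\vartheta vv^*)^{1/2}Z\ \text{ under }\pi_1 .$$
By Lemma 1(c), $\|ZZ^*/d-I\|\le\vartheta/4$ with probability at least $0.99$. On this event $\|A\|^2/(\lambda_q\tau d)$ is at most $1+\vartheta/4$ under $\pi_0$, and at least $1+\vartheta/2$ under $\pi_1$. The resulting bounds on $\|A\|$ differ by at least $3\varepsilon$.

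*The likelihoods.* Lowering the noise variance in these rows to $\lambda_q$ can only help the agent. We do so, discard the other rows, and divide $A$ and the outputs by $\sqrt{\lambda_q}$. We also reveal the whole path of
$$dY_t=Au_t\,dt+dW_t,\qquad 0\le t\le T.$$
Here $W$ is a complex Brownian motion with $\mathbb EW_1W_1^*=I$, and $u_t$ is constant during each experiment. Let $P_0,P_1$ be the laws under the two priors, and $P_v$ the law under $\pi_1$ given $v$. Put
$$V=\int_0^tu_su_s^*\,ds,\qquad X=\int_0^tdY_s\,u_s^*,\qquad R_a=\Big(V+\frac1{\tau(1+a)}\Big)^{-1}.$$

The likelihood of $A$ at time $t$ is $\exp(2\operatorname{Re}\operatorname{tr}A^*X-\operatorname{tr}AVA^*)$. By Gaussian integration, a spike of strength $a$ in direction $v$ has likelihood ratio

$$\Lambda_{v,a}=\exp(v^*Q_av-r_a),\qquad Q_a=X(R_a-R_0)X^*\succeq0, \tag{3}$$

with respect to $P_0$, where
$$r_a=\log\frac{\det(I+\tau(1+a)V)}{\det(I+\tau V)}\le a\tau B=aq.$$
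An eigenvalue $e$ of $V$ corresponds to the eigenvalue $\tau a/[(1+\tau e)(1+\tau(1+a)e)]$ of $R_a-R_0$. Hence $Q_\vartheta\preceq2\vartheta Q_1$.

*The posterior of $v$.* The average of $\Lambda_{v,1}$ over $v$ is a nonnegative $P_0$-martingale starting at 1. With probability at least $0.99$ it stays below 100. Since $|v_1|^2\ge1/2$ has probability $2^{1-q}$, on this event
$$\|Q_1\|/2\le q+(q-1)\log2+\log100\le7q$$
at all times, and so $\|Q_\vartheta\|<q/2$. Let $\varsigma$ be the first time that $\|Q_\vartheta\|$ reaches $q/2$, or $T$ if there is none. Then $P_0(\varsigma<T)\le0.01$.

Under $P_1$ the posterior density of $v$ is proportional to $\exp(v^*Q_\vartheta v)$. Let $\Pi_t$ be the posterior mean of $vv^*$. We claim that

$$\|\Pi_t\|\le2/q\qquad\text{for }t\le\varsigma. \tag{4}$$

This is clear for $q=1$. For $q\ge2$, invariance under coordinate phases makes $\Pi_t$ diagonal in an eigenbasis of $Q_\vartheta$. In that basis, given the direction of the other coordinates, $x=|v_i|^2$ has density proportional to $(1-x)^{q-2}\mathrm e^{\kappa x}$ with $\kappa\le q/2$. Integrating the derivative of $x(1-x)^{q-1}\mathrm e^{\kappa x}$ over $[0,1]$ gives
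$$q\,\mathbb Ex=1+\kappa\,\mathbb Ex(1-x)\le1+\tfrac q2\,\mathbb Ex,$$
which proves (4).

*The divergence.* In the filtration of the observations, the drift of $Y$ is the posterior mean of $Au_t$. With $\xi=X(R_\vartheta-R_0)u_t$, the drifts under $P_0$, $P_v$ and $P_1$ are
$$XR_0u_t,\qquad XR_0u_t+vv^*\xi,\qquad XR_0u_t+\Pi_t\xi .$$
By Girsanov's formula [19, Chapter 7], the KL divergence up to a stopping time is the expected integral of the squared difference of the drifts. These expectations are finite because $\|\xi\|\le\tau\|X\|$. Averaging over $v$ and using (3),
$$\frac1q\,\mathbb E_0\!\int_0^T\!\|\xi\|^2dt=\mathbb E_v\operatorname{KL}(P_0\|P_v)\le\mathbb E_0r_\vartheta\le\vartheta q .$$
By (4), the divergence between $P_0$ and $P_1$ up to time $\varsigma$ is at most $(4/q^2)\vartheta q^2=1/15$. The total variation distance at time $T$ is thus at most $\sqrt{1/30}+0.01<1/2$. ∎

The next construction uses the quiet outputs to hide which input subspace matters. A non-adaptive agent learns this subspace only after its inputs are fixed.

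**Lemma 4** *For non-adaptive agents there is a hard pair with budget $c\,d^{3/2}\|\Phi\|_F/\varepsilon^2$ and a threshold that does not depend on $\Phi$.*

Proof: *The priors.* Let $n=\lfloor d/2\rfloor$, $q=\lfloor c_0d\rfloor$ and $\tau n=(200\varepsilon)^2$. Set
$$\rho^2=\sum_{i\le q}\lambda_i^2\ge\frac qd\|\Phi\|_F^2,\qquad B=\frac{\rho\sqrt n}{10\tau}.$$
This budget has the required size.

Let $O$ consist of $n$ rows of a Haar unitary matrix of size $2n$, and put $P=O^*O$ and $\Omega=2P-I$. Let $v\in\mathbb C^q$ have moduli $|v_i|=\lambda_i/\rho$ and independent uniform phases. Let $Z$ be a standard $q\times2n$ matrix. These three objects are independent.

The matrix $A$ stacks a block $A_1$ on top of $4\sqrt{\tau n}\,O$, and is padded with zeros. Under $\pi_0$ we take $A_1=\sqrt\tau Z$. Under $\pi_1$ we take
$$A_1=\sqrt\tau\big[(I-vv^*)Z+vv^*Z(I+\Omega/2)^{1/2}\big].$$

With probability at least $0.99$, both $ZPZ^*/n$ and $Z(I-P)Z^*/n$ are within $0.1$ of $I$ in norm. Under $\pi_0$, the inequality
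$$\|A_1x\|^2\le1.1\|A_1Px\|^2+11\|A_1(I-P)x\|^2$$
then gives $\|A\|^2\le17.21\,\tau n$. Under $\pi_1$,
$$\|A\|^2\ge16\tau n+\|v^*A_1P\|^2\ge17.35\,\tau n .$$
The resulting bounds on $\|A\|$ differ by more than $3\varepsilon$.

*The likelihoods.* Condition on the design, which is independent of $A$, and reveal $O$. Only the first $q$ outputs then distinguish the priors. Both priors are invariant under rotations of the $2n$ active inputs. By a singular value decomposition of the design, we may therefore assume that the data are
$$y_{ia}=\sqrt{e_a}(A_1)_{ia}+\mathcal{CN}(0,\lambda_i),\qquad a=1,\dots,2n,\qquad\sum_ae_a\le B.$$

Divide $y_{ia}$ by $\sqrt{\lambda_i+\tau e_a}$, and put $f_{ia}=\tau e_a/(\lambda_i+\tau e_a)$. The data are now standard under $\pi_0$. Under $\pi_1$, given $v$, they are Gaussian with covariance $I+\Delta_v$, where
$$\Delta_v=\tfrac12F_v\Omega^\top F_v^*,\qquad(F_vx)_{ia}=v_i\sqrt{f_{ia}}\,x_a,\qquad\|\Delta_v\|\le\tfrac12 .$$
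The likelihood ratios satisfy $\mathbb E_0\Lambda_v\Lambda_{v'}=\det(I-\Delta_v\Delta_{v'})^{-1}$.

The matrix $\Gamma=F_v^*F_{v'}$ is diagonal, with entries $\Gamma_a=\sum_i\bar v_iv_i'f_{ia}$ of modulus at most 1. Write $\Gamma=\Theta|\Gamma|$ with $\Theta$ diagonal and unitary, and let $N=|\Gamma|^{1/2}\Omega^\top|\Gamma|^{1/2}$. The nonzero eigenvalues of $\Delta_v\Delta_{v'}$ are those of $N\Theta N\Theta^*/4$. This matrix has norm at most $1/4$ and trace norm at most $\|N\|_F^2/4$. Hence

$$\mathbb E_0\Lambda_v\Lambda_{v'}\le\exp\|N\|_F^2=\exp\sum_{a,b}|\Omega_{ab}|^2|\Gamma_a||\Gamma_b|. \tag{5}$$

*Averaging.* Let $v,v'$ be independent. Then $\Gamma_a$ is a sum of terms with independent uniform phases. Their squared moduli add up to at most $s_a^2$, where $s_a=\tau e_a/\rho$, because $f_{ia}\le\tau e_a/\lambda_i$. The multinomial expansion gives $\mathbb E|\Gamma_a|^{2m}\le m!\,s_a^{2m}$. Thus
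$$\mathbb E\exp(x|\Gamma_a|^2/s_a^2)\le(1-x)^{-1}\qquad\text{for }0\le x<1.$$
Indices with $s_a=0$ contribute nothing and are omitted.

Let $\Xi=\sum_{a,b}|\Omega_{ab}|^2s_as_b$. By the arithmetic–geometric mean inequality and symmetry, the exponent in (5) is at most $\sum_{a,b}|\Omega_{ab}|^2s_as_b|\Gamma_a|^2/s_a^2$. Jensen's inequality now bounds the conditional $\chi^2$-divergence by $\Xi/(1-\Xi)$ whenever $\Xi<1$.

The rows of $\Omega$ have unit norm, so exchangeability gives $\mathbb E|\Omega_{ab}|^2\le1/(2n-1)$ for $a\ne b$. Also $\mathbb E\Omega_{aa}^2=1/(2n+1)$, since $P_{aa}\sim\mathrm{Beta}(n,n)$. Therefore $\mathbb E\Xi\le(\tau B/\rho)^2/n=0.01$. With probability at least $0.9$ we have $\Xi\le0.1$, and then the conditional total variation distance is at most $1/6$. The overall distance is below $1/2$. ∎

The remaining bounds follow from a standard Gaussian-prior argument.

**Lemma 5** *We have $T_{\rm id}\ge d^2M_\infty/(400\varepsilon^2)$. For $d\ge d_0$, we also have $T_{\rm in}\ge d^2\max_k\|\Phi_k\|/(128\varepsilon^2)$.*

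Proof: Let $G_k=v_ka_k$, where $v_k$ is a leading unit eigenvector of $\Phi_k$ and the rows $a_k\sim\mathcal{CN}(0,\tau I)$ are independent. For any agent, the posterior of $a_k$ is Gaussian with covariance $(1/\tau+V_k/\|\Phi_k\|)^{-1}$, where $V_k=\sum_tU_k^t(U_k^t)^*$.

For identification, take $\tau=200\varepsilon^2/d$ and suppose $T\le dM_\infty/(2\tau)$. On every outcome, some $k$ has $\operatorname{tr}V_k\le d\|\Phi_k\|/(2\tau)$. At least $m=\lceil d/2\rceil$ eigenvalues of that posterior covariance are then at least $\tau/2$. Bounding the density on their eigenspace shows that any ball of radius $\varepsilon$ has posterior probability at most $(2\varepsilon^2/\tau)^m/m!\le\mathrm e/50$. The agent therefore fails.

For the second claim, keep only a frequency with the largest $\lambda=\|\Phi_k\|$, set the other $G_k$ to zero, and take $\tau=16\varepsilon^2/d\le\varepsilon^2$. The posterior mean $\hat a$ satisfies $\mathbb E\|\hat a\|^2\le\tau^2T/\lambda$. The returned vector thus satisfies $\mathbb E|au|^2\le\tau^2T/\lambda+\tau$. On the other hand, $\|a\|\ge3\varepsilon$ with probability at least $0.99$, so a successful agent has $\mathbb E|au|^2\ge3\varepsilon^2$. Hence $T\ge2\varepsilon^2\lambda/\tau^2$. ∎

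## 5 NEAR-OPTIMALITY OF SKETCHING AND ELIMINATION

We now consider one frequency, $y=Au+e$, and suppose that a matrix $\hat\Phi\succeq\Phi$ is known. We first construct a test between $\|A\|\le\gamma$ and $\|A\|\ge\gamma+\varepsilon$, for a given $\gamma\ge\varepsilon$.

Suppose that the quiet rows $A''$ of $A$ were known. The condition $\|A\|\le\gamma$ would read $A'^*A'\preceq D$ for the loud rows $A'$, with $D=\gamma^2-A''^*A''$. For $D\succ0$ this involves only the small matrix $A'D^{-1}A'^*$, which can be estimated from a few input directions adapted to $D$. The algorithm applies this reduction once per noise level.

Rotate the outputs so that $\hat\Phi$ is diagonal with decreasing entries. For $\ell=1,\dots,L$, group $\ell$ consists of the rows $i$ with $2^{\ell-1}\le i<2^\ell$. Its noise covariance satisfies $\Phi^{(\ell)}\preceq2^{1-\ell}(\operatorname{tr}\hat\Phi)I$. Let $A_\ell$ consist of the rows in groups $1,\dots,\ell$.

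At stage $\ell$ the algorithm holds a matrix $S$ with at most $d$ columns and a Hermitian matrix $D$. With $X=A_\ell S$, it aims to preserve the sign of the *margin*
$$\mu(X,D)=\lambda_{\max}(X^*X-D).$$
Whenever $D+s\succ0$,

$$\mu(X,D)\le s\iff\|X(D+s)^{-1}X^*\|\le1, \tag{6}$$

and the same holds with both inequalities reversed. The parameters are
$$h=\gamma\varepsilon,\quad\theta=\frac1{16L},\quad g=\theta h,\quad Q=2^\ell L,\quad\kappa=\frac{C_2L^7\operatorname{tr}\hat\Phi}{\varepsilon^2}.$$
The constants $C_1$ (below) and $C_2$ are chosen large enough, in that order.

**Sketch$(S,D)$** takes $D\succeq0$ and uses no experiments.

1. Add $g$ to $D$. Replace $(S,D)$ by $(SU,U^*DU)$, where $U$ is unitary and diagonalizes $D$.
2. Round each diagonal entry down to the grid $\{g(1+\theta)^m:m=0,1,\dots\}$. Multiply the corresponding column of $S$ by the square root of the ratio of the new entry to the old one.
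3. For each grid value $a$, let $S_a$ be the block of columns with entry $a$. Put $\eta_a=g/(a+h)$ and $r_a=\lceil C_1Q/\eta_a^2\rceil$. If $S_a$ has more than $r_a$ columns, replace it by $S_aZ_a/\sqrt{r_a}$, where $Z_a$ is a fresh standard matrix with $r_a$ columns, and replace its block of $D$ by $aI_{r_a}$.
4. Add $g$ to $D$.

**Eliminate$(S,D)$** measures group $\ell$ and absorbs it into $D$.

1. For each nonzero column $s_i$ of $S$, apply the input $s_i/\|s_i\|$ exactly $N_i=\lceil\kappa\|s_i\|^2\rceil$ times. Average the outputs in group $\ell$ and multiply by $\|s_i\|$. These vectors are the columns of a matrix $Y$. A zero column of $S$ gives a zero column of $Y$.
2. Repeat with zero inputs, the same $N_i$ and the same scaling, to obtain a matrix $E'$.
3. Return $D'=D+2g-Y^*(I+\Gamma)^{-1}Y$, where $\Gamma=E'D^{-1}E'^*$.

The matrix $\Gamma$ corrects the bias caused by the noise in $Y$, so $\Phi$ need not be known exactly.

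**Algorithm 1** Gain test at level $\gamma$

```
Input: γ ≥ ε.  Set S = I and D = γ² I
for ℓ = L down to 1 do
    if D is not positive semidefinite, return HIGH
    (S, D) ← Sketch(S, D)
    if ‖S‖_F² > 2d, return HIGH
    D ← Eliminate(S, D)
end for
return LOW if D is positive semidefinite, and HIGH otherwise
```

Each of the $2L$ calls raises $\lambda_{\max}(D)$ by at most $2g$, so $D\preceq2\gamma^2I$ throughout. For a fixed $t\in[h/2,h]$, we show that each call maps $(X,D)$ to a pair $(X',D')$ such that, with high probability,

$$\mu(X,D)\le0\Rightarrow\mu(X',D')\le0,\qquad\mu(X,D)\ge t\Rightarrow\mu(X',D')\ge t-4g. \tag{7}$$

The probabilities in the next two lemmas are conditional on the past.

**Lemma 6** *The output $(S',D')$ of Sketch has $D'$ diagonal, $D'\succeq gI$, and*

$$\operatorname{tr}D'^{-2}\le\frac{CQ}{\theta^3g^2}. \tag{8}$$

*With probability at least $1-1/(100L)$, we have $\|S'\|_F^2\le(1+\theta)\|S\|_F^2$, and (7) holds with $X'=A_\ell S'$.*

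Proof: Grid values $a>g\sqrt d$ contribute at most $1/g^2$ to the trace in total. Any other value contributes at most
$$r_a/a^2\le CQg^{-2}(1+h^2/a^2).$$
There are at most $CL/\theta$ such values, and $\sum_ah^2/a^2\le\theta^{-3}$. This proves (8).

Step 1 lowers the margin by $g$. Step 2 replaces $X^*X-D$ by $R(X^*X-D)R$, with $R$ diagonal and $(1+\theta)^{-1}I\preceq R^2\preceq I$. A nonpositive margin thus stays nonpositive. A margin of at least $t$ becomes at least $(t-g)/(1+\theta)\ge t-2g=:s$.

For step 3, apply Lemma 1(c) to each block $X_a=A_\ell S_a$ and to each row of each $S_a$. There are at most $d(d+1)$ such matrices, so $x=\log(100Ld(d+1))\le CQ$ suffices for a union bound. Since $\eta_a\le\theta$, the bound on $\|S'\|_F$ follows. We also obtain
$$(1-\eta_a)X_aX_a^*\preceq X_a'X_a'^*\preceq(1+\eta_a)X_aX_a^* .$$
Because $\eta_a\le g/(a+s)\le g/a$,
$$\sum_a\frac{X_a'X_a'^*}{a+g}\preceq\sum_a\frac{X_aX_a^*}{a},\qquad\sum_a\frac{X_a'X_a'^*}{(a+g)+(s-2g)}\succeq\sum_a\frac{X_aX_a^*}{a+s}.$$
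Both implications in (7) now follow from (6). ∎

**Lemma 7** *Let $D$ be diagonal, with $gI\preceq D\preceq2\gamma^2I$, and let it satisfy the bound (8). With probability at least $1-3/(100L)$, the output of Eliminate satisfies (7) with $X'=A_{\ell-1}S$.*

Proof: Let $\hat X$ stack $X'$ on top of $Y$. Then $\hat X=X+\bar E$, where $E$ is the measurement error and a bar denotes padding with zeros. The matrix $E'$ is an independent copy of $E$. We have
$$E=(\Phi^{(\ell)})^{1/2}Z\Delta,$$
with $Z$ standard and $\Delta$ diagonal, $\|\Delta\|^2\le1/\kappa$. The columns of $E$ are thus independent with covariance at most $\sigma^2I$, where
$$\sigma^2=\frac{2^{1-\ell}\operatorname{tr}\hat\Phi}{\kappa}=\frac{2\varepsilon^2}{C_2QL^6}.$$

Put $W_s=(D+s)^{-1}$ and $b=g/(3\gamma^2)$. We claim that for each fixed $s\in[g,h]$, with the stated probability,

$$XW_{s+g}X^*+\bar\Gamma-bI\preceq\hat XW_s\hat X^*\preceq XW_{s-g}X^*+\bar\Gamma+bI. \tag{9}$$

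*The cross term.* Let $V$ be an isometry onto the range of $W_sX^*$, which has dimension below $2^\ell$. Lemma 1(b), applied to the restriction of $Z$ to the range of $\Delta V$, gives $\|EV\|^2\le C\sigma^2Q$. For every unit vector $y$,
$$2|y^*\bar EW_sX^*y|\le2\|EV\|\,\|W_sX^*y\|\le\frac g2\,y^*XW_s^2X^*y+\frac{C\sigma^2Q}g .$$
Comparing diagonal entries, and using $D+s\succ gI$, gives
$$W_s+\tfrac g2W_s^2\preceq W_{s-g},\qquad W_s-\tfrac g2W_s^2\succeq W_{s+g}.$$

*The quadratic term.* By Lemma 1(a) and (8), each of $EW_sE^*$ and $\Gamma$ is within $C\sigma^2Q/(\theta^{3/2}g)$ of its mean. The two means differ in norm by at most
$$\sigma^2s\operatorname{tr}D^{-2}\le\frac{C\sigma^2Q}{\theta^4g}.$$

All these scalar errors add up to at most
$$\frac{C\sigma^2Q}{\theta^4g}\le\frac C{C_2}\cdot\frac{\theta^2\varepsilon^2}g=\frac C{C_2}\cdot\frac g{\gamma^2}\le b .$$
We used three events, each taken with $x=\log(100L)$. This proves (9).

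*The margin.* Set $\tilde X=(I+\bar\Gamma)^{-1/2}\hat X$. Then $\tilde X^*\tilde X=X'^*X'+Y^*(I+\Gamma)^{-1}Y$, so
$$\mu(X',D')=\mu(\tilde X,D)-2g.$$
Note also that $b\|D+s\|\le g$. At most one hypothesis in (7) holds, so we need (9) for only one value of $s$.

If $\mu(X,D)\le0$, take $s=g$. By (6) and (9), $\hat XW_g\hat X^*\preceq(1+b)(I+\bar\Gamma)$. Hence $\tilde X^*\tilde X\preceq(1+b)(D+g)\preceq D+2g$, and $\mu(X',D')\le0$.

If $\mu(X,D)\ge t$, take $s=t-g$. By (6) and (9), some $y\ne0$ satisfies $y^*\hat XW_s\hat X^*y\ge(1-b)\,y^*(I+\bar\Gamma)y$. Hence $\|\tilde XW_s\tilde X^*\|\ge1-b$, and
$$\mu(\tilde X,D)\ge s-b\|D+s\|\ge t-2g.$$
This gives $\mu(X',D')\ge t-4g$. ∎

**Theorem 1** *Let $\hat\Phi\succeq\Phi$ be given, and let $\varepsilon>0$ and $0<\delta\le1/2$. There is an adaptive agent that, for every $A\in\mathbb C^{d\times d}$, estimates $\|A\|$ within $\varepsilon$ with probability at least $1-\delta$, using at most*
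$$C\Big(d+\frac{d\operatorname{tr}\hat\Phi}{\varepsilon^2}\Big)L^9\log\frac L\delta$$
*experiments.*

Proof: Consider Algorithm 1. The conclusions of Lemmas 6 and 7 hold in all calls with probability at least $0.96$. On this event $\|S\|_F^2\le(1+\theta)^Ld<2d$ throughout.

If $\|A\|\le\gamma$, the margin stays nonpositive. Then $D\succeq X^*X\succeq0$ at every check, and the answer is LOW. If $\|A\|\ge\gamma+\varepsilon$, the margin starts above $h$. Unless HIGH has already been returned, it ends at $h-8Lg=h/2$ or more. The final margin is $\lambda_{\max}(-D)$, so the answer is HIGH.

Each call of Eliminate uses at most $2d+4d\kappa$ experiments. One test therefore costs at most $C(d+d\operatorname{tr}\hat\Phi/\varepsilon^2)L^8$. A majority vote over $C\log(L/\delta)$ runs reduces its error probability to $\delta/(CL)$.

To obtain an estimate, first apply each basis vector $\lceil C\|\hat\Phi\|\varepsilon^{-2}\log(2/\delta)\rceil$ times and average. By Lemma 1(b), with probability at least $1-\delta/2$ this places $\|A\|$ in a known interval $[\gamma_-,\gamma_+]\subset[0,\infty)$ of length at most $2\varepsilon\sqrt d$.

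While the length exceeds $4\varepsilon$, test the midpoint $\gamma$. Set $\gamma_+=\gamma+\varepsilon$ after LOW, and $\gamma_-=\gamma$ after HIGH. Correct tests keep $\|A\|$ in the interval, and each test multiplies its length by at most $3/4$. After at most $CL$ tests the midpoint has error at most $2\varepsilon$. Running the whole procedure with $\varepsilon/2$ completes the proof. ∎

## 6 A NON-ADAPTIVE ESTIMATOR

The norm of a noisy copy of $A$ can overestimate $\|A\|$ by as much as the norm of the noise. The next estimator has a smaller error and requires no knowledge of the noise covariance. Let $\alpha(M)$ denote the largest real part of an eigenvalue of $M$.

**Theorem 2** *Let $A\in\mathbb C^{d\times d}$ be arbitrary. Let $Y_i=A+N_i$, $i=1,2$, where all columns of $N_1$ and $N_2$ are independent $\mathcal{CN}(0,\Psi)$ vectors. Then*

$$\hat\beta=\alpha\begin{pmatrix}0&Y_1\\Y_2^*&0\end{pmatrix}\quad\text{satisfies}\quad\mathbb E\big|\hat\beta-\|A\|\big|\le11\,(d\operatorname{tr}\Psi^2)^{1/4}. \tag{10}$$

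Proof: By a unitary similarity, we may assume $\Psi=\operatorname{diag}(\psi_i)$, and the case $\Psi=0$ is trivial. Write the matrix in (10) as $M+N$, where $M$ is its mean. Then $M$ is Hermitian with largest eigenvalue $\beta=\|A\|$.

The entries of $N$ are independent and centred. They satisfy $\mathbb E|N_{ab}|^2\le w_aw_b$ for
$$w=(\psi_1/\nu,\dots,\psi_d/\nu,\nu,\dots,\nu),\qquad\nu^4=\operatorname{tr}\Psi^2/d .$$
Put $\rho^2=\sum_aw_a^2=2(d\operatorname{tr}\Psi^2)^{1/2}$.

*The characteristic polynomial.* For $\operatorname{Re}z>\beta$, let $R=(z-M)^{-1}$, so that $\|R\|=1/|z-\beta|$. By the Cauchy–Binet formula,
$$f(z):=\frac{\det(z-M-N)}{\det(z-M)}=1+\sum_{m\ge1}(-1)^m\sum_{|\mathcal I|=|\mathcal J|=m}\det R_{\mathcal I\mathcal J}\det N_{\mathcal J\mathcal I}.$$
Products over distinct sets of entries of $N$ are orthogonal in $L^2$. The minors of $N$ are therefore orthogonal, and
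$$\mathbb E|\det N_{\mathcal J\mathcal I}|^2\le m!\prod_{a\in\mathcal I}w_a\prod_{b\in\mathcal J}w_b.$$

Let $\tilde R_{ab}=\sqrt{w_aw_b}\,R_{ab}$. The squared moduli of its $m\times m$ minors add up to the $m$-th elementary symmetric function of its squared singular values. This is at most $\|\tilde R\|_F^{2m}/m!$. Moreover,
$$\|\tilde R\|_F^2\le\sum_{a,b}\tfrac12(w_a^2+w_b^2)|R_{ab}|^2\le\rho^2\|R\|^2.$$
Summing the geometric series gives

$$\mathbb E|f(z)-1|^2\le\frac{2\rho^2}{|z-\beta|^2}\qquad\text{whenever }|z-\beta|\ge\sqrt2\rho. \tag{11}$$

*Overestimation.* Fix $s\ge\sqrt2\rho$. The rational function $f-1$ has no poles in $\operatorname{Re}z>\beta$ and vanishes at infinity. Cauchy's formula and the Cauchy–Schwarz inequality give
$$\sup_{\operatorname{Re}z\ge\beta+2s}|f(z)-1|^2\le\frac1{4\pi s}\int_{\mathbb R}|f(\beta+s+jy)-1|^2dy .$$
By (11), the right-hand side has mean at most $\rho^2/(2s^2)$. If $\hat\beta\ge\beta+2s$, then $f$ has a zero in this half-plane and the left-hand side is at least 1. Thus $\mathrm P\{\hat\beta-\beta\ge x\}\le2\rho^2/x^2$ for $x\ge3\rho$. Integration yields $\mathbb E(\hat\beta-\beta)_+\le11\rho/3$.

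*Underestimation.* Vesentini's theorem [15] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $\exp(M+\zeta N)$, it shows that $\zeta\mapsto\alpha(M+\zeta N)$ is subharmonic. By circular symmetry, $\zeta N$ has the law of $N$ when $|\zeta|=1$. Hence
$$\mathbb E\hat\beta=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}\alpha(M+\mathrm e^{j\phi}N)\,d\phi\ge\alpha(M)=\beta .$$
It follows that $\mathbb E|\hat\beta-\beta|\le2\,\mathbb E(\hat\beta-\beta)_+\le22\rho/3$, which implies (10). ∎

## 7 APPLICATION TO $\mathcal H_\infty$-NORM ESTIMATION

We return to $K$ frequencies and an unknown noise spectrum, and state the main result.

**Theorem 3** *In the model (1), for all $d,K\ge1$, $\varepsilon>0$ and $\Phi_1,\dots,\Phi_K\succ0$,*

$$\frac{c\,d^2M_1}{L\,\varepsilon^2}\le T_{\rm ad}\le C\Big(\frac{d^2M_1}{\varepsilon^2}+dK\Big)L^9\log(2LK), \tag{12}$$

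$$\frac{c\,d^2M_2}{\varepsilon^2}\le T_{\rm na}\le C\Big(\frac{d^2M_2}{\varepsilon^2}+dK\Big)\log(2K), \tag{13}$$

$$\frac{c\,d^2M_\infty}{\varepsilon^2}\le T_{\rm id}\le C\Big(\frac{d^2M_\infty}{\varepsilon^2}+dK\Big)\log(2K). \tag{14}$$

*The lower bounds hold for agents that know the noise spectrum and may excite several frequencies at once. The upper bounds are attained by agents that do not know it and excite at most one frequency per experiment. The agent in (14) is non-adaptive.*

Proof: The lower bounds follow from Lemmas 2–5.

For the upper bounds, begin with $C(d+\log(2K))$ zero-input experiments. Let $\hat\Phi_k$ be twice the empirical second moment of the outputs at frequency $k$. By Lemma 1(c), with probability at least $19/20$,
$$\Phi_k\preceq\hat\Phi_k\preceq3\Phi_k\qquad\text{for all }k.$$
The eigenvalues of $\hat\Phi_k$ are then within a factor 3 of those of $\Phi_k$. We treat each frequency separately, with failure probability $\delta=1/(20K)$. For gain estimation we return the largest of the $K$ estimates.

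For (12), apply Theorem 1.

For (13), form each of $Y_1,Y_2$ by applying every basis vector
$$n=\big\lceil44^2(d\operatorname{tr}\hat\Phi_k^2)^{1/2}/\varepsilon^2\big\rceil$$
times and averaging. Theorem 2 applies with $\Psi=\Phi_k/n$, so the error exceeds $\varepsilon$ with probability at most $1/4$. Take the median of $C\log(1/\delta)$ independent estimates.

For (14), apply every basis vector $\lceil C\|\hat\Phi_k\|(d+\log(1/\delta))/\varepsilon^2\rceil$ times, average, and use Lemma 1(b). ∎

**Remark 2** *The bounds do not depend on the size of $G$, and the agent can simulate experiments on $\gamma I-G$. For $\gamma>0$ and $\nu=\lambda_{\min}((A+A^*)/2)$,*
$$\gamma-\nu\le\|\gamma I-A\|\le\gamma-\nu+\|A\|^2/(2\gamma).$$
*After a preliminary gain estimate, one can choose $\gamma$ so large that the last term is below $\varepsilon/2$. The upper bounds in (12) and (13) therefore also hold for the passivity index on the grid, $\min_k\lambda_{\min}((G_k+G_k^*)/2)$.*

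### 7.1 An illustrative example

Suppose that one disturbance reaches the outputs along unknown unit vectors $b_k$, and that the sensors add independent noise of the same total power:
$$\Phi_k=\sigma^2(b_kb_k^*+I/d).$$
Then $M_1$, $M_2$ and $M_\infty$ are of order $K\sigma^2/d$, $K\sigma^2/\sqrt d$ and $K\sigma^2$. For $\varepsilon\le\sigma$, Theorem 3 gives, up to logarithmic factors,
$$T_{\rm ad}\approx\frac{K\sigma^2}{\varepsilon^2}\,d,\qquad T_{\rm na}\approx\frac{K\sigma^2}{\varepsilon^2}\,d^{3/2},\qquad T_{\rm id}\approx\frac{K\sigma^2}{\varepsilon^2}\,d^2 .$$

By Lemma 5, finding an input whose amplification is within $\varepsilon$ of the gain takes at least $c\,d^2\sigma^2/\varepsilon^2$ experiments for large $d$. For fixed $K$, any method that estimates the gain by locating such an input is therefore suboptimal here by a factor of nearly $d$.

If instead $\Phi_k=\sigma_k^2I$, then $M_1=M_2=M_\infty$, however strongly $\sigma_k$ varies with frequency. This case includes the scalar model of [1]. The polynomial gap comes from the variation of the noise across output directions.

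## 8 CONCLUSIONS

For square systems on a frequency grid under Gaussian noise, the costs of adaptive gain estimation, non-adaptive gain estimation and identification are governed by the mean, the root mean square and the maximum of the noise eigenvalues. The bounds match up to logarithmic factors whenever $\varepsilon^2\le dM_1/K$, and they are attained without prior knowledge of the noise.

The logarithmic factors and constants in (12) are large, so Algorithm 1 establishes a rate and has not been evaluated numerically. The exact logarithmic dependence remains open, as does a sharp version of Theorem 3 for a continuum of frequencies.
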